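# Keeping the Upward Bias: Merging Arbitrary Anomaly Detectors under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with labeled anomalies raises a detector's recall on some anomaly classes and can destroy it on others. Ye, Chen and Zheng (2021) called these effects upward and downward bias, and asked for models that keep the first without the second. We determine how far this is possible when normal data are standard Gaussian and an anomaly is an arbitrary signal plus standard Gaussian noise.

In every dimension, any two detectors with false positive rate $\alpha$ can be merged into one randomized detector with rate at most $\alpha$. Its recall on *every* anomaly class, seen or unseen, is at least $\Phi(\Phi^{-1}(p)-\Delta)$. Here $p$ is the better of the two recalls on that class, $\Phi$ is the Gaussian CDF, and $\Delta=\Phi^{-1}(\alpha)-\Phi^{-1}(\alpha/2)$. At $\alpha=0.05$ the loss of recall is at most $0.1252$, and no method can guarantee less than $0.1251$. Any rule that only combines the two anomaly scores can lose $1/2$.

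The construction steers the test point along a Brownian bridge, and it can be approximated with polynomially many black-box queries. The exact construction extends to many detectors. With an explicitly larger shift, it also extends to anomalies with weaker Gaussian noise and to noisy normal data with a Lipschitz denoiser.

## 1 Introduction

An anomaly detector is usually trained on normal data alone. When labeled anomalies become available, it is natural to retrain with them. Ye et al. (2021) showed that the result can be very uneven. On their cellular spectrum data, at a fixed false positive rate (FPR), retraining raises the recall on one attack from $0.03$ to $0.99$ and lowers it on another from $0.99$ to $0.38$. Their paper ends by asking for models that exploit such upward bias while avoiding the downward bias.

We study a strong form of this question. Given the baseline and the retrained detector, is there one detector, with the same FPR, that is nearly as good as the better of the two on every anomaly class? We assume nothing about how either detector was trained, and we have no samples from the unseen classes.

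The obvious answers fail. Choosing a detector by a coin flip loses up to half of the recall. Raising both thresholds and taking the union of the alarms can also fail, because an entire anomaly class may score just above the old threshold. In fact, no function of the two scores does better than the coin in the worst case.

We show that the answer changes if the detectors may be queried at other points. Our procedure moves the test point by a short random displacement and then asks the original detector. For Gaussian normal data, it lowers the FPR of *any* detector by exactly the amount that this displacement would achieve for a half-space. On every Gaussian-noise anomaly class, it loses no more recall than a half-space would. The FPR saved can then be spent on the other detector.

| Way of combining two detectors | Worst-case loss of recall |
|---|---|
| Coin flip | $0.5$ |
| Any function of the two scores | at least $0.5$ |
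| Steering (this paper) | at most $0.1252$ |
| Any method | at least $0.1251$ |

*Table 1: Loss against the better detector at FPR $0.05$, for standard Gaussian normal data and anomalies carrying standard Gaussian noise.*

Our contributions are as follows.

- We prove a dimension-free merging theorem for arbitrary detectors (Theorems 2 and 3). It covers anomalies that carry Gaussian noise of any positive level, and noisy normal data with a known Lipschitz denoiser.
- For standard Gaussian normal data, we give an approximate implementation with polynomially many black-box queries (Theorem 4).
- In the standard Gaussian setting, we prove nearly matching lower bounds. As $\alpha\to0$, $k$ detectors can be merged with vanishing loss exactly when $\log k=o(\sqrt{\log(1/\alpha)})$ (Theorem 5). Neither distributional assumption can simply be dropped (Proposition 6).

To our knowledge, these are the first results that merge arbitrary detectors with a sharp recall guarantee on each unseen class. The paper is theoretical and reports no experiments.

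## 2 Related Work

**Bias in anomaly detection.** Ye et al. (2021) defined the relative scoring bias, bounded the number of labeled samples needed to estimate it, and measured it for models such as Deep SVDD and Deep SAD (Ruff et al., 2018, 2020). Kalan and Kpotufe (2024) gave transfer rates between a source and a target anomaly distribution. Lau et al. (2025) analyzed training on a mixture of labeled and synthetic anomalies. These guarantees concern a specified target or mixture. Ours hold for all classes in our model at once.

**Combining tests.** Power enhancement (Fan et al., 2015; Kock and Preinerstorfer, 2019) adds to a test a component of asymptotic size zero. It therefore helps only against alternatives that are not contiguous to the null. Kock and Preinerstorfer (2023) combine norm-based tests so as to preserve their consistency. We compare recall at a fixed level, in a fixed dimension, for arbitrary tests. Some loss is then unavoidable, since tests with convex acceptance regions are admissible in the Gaussian shift model (Birnbaum, 1955).

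**Gaussian regularization.** The closest mathematics is the work on Talagrand's convolution conjecture (Eldan and Lee, 2018; Lehec, 2016; Gozlan et al., 2017; see also Chen, 2025, and Shaposhnikov, 2026). In our language, the Gaussian results bound the slope of the optimal ROC curve against one smooth anomaly class. A minimax argument can turn such a bound into the existence of a detector with small additive loss. That route does not directly give an algorithm or our class-by-class probit bound.

**Borrowed techniques.** We take from Eldan and Lee the idea of perturbing a Brownian path by an adapted drift and paying for it by Girsanov's theorem. Tracking a conditional probability through the Gaussian quantile function follows stochastic proofs of isoperimetry and noise stability (Barthe and Maurey, 2000; Eldan, 2015). Etesami et al. (2020) and Beigi et al. (2025) give online algorithms that move a random point into a set.

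Proposition 1 is a continuous-time form of adaptive composition for Gaussian differential privacy (Dong et al., 2022; Smith and Thakurta, 2022), which also underlies certificates for randomized smoothing (Cohen et al., 2019; Lyu et al., 2024). We use the noise already in the observation, as data fission does (Leiner et al., 2025). Our treatment of non-Gaussian data uses a Grönwall estimate in the manner of Mikulincer and Shenfeld (2024). The ingredients we add are the feedback rule (3.4), which attains the half-space bound for every detector, and its use for merging.

## 3 Problem Formulation

A *detector* is a Borel function $h:\mathbb R^d\to[0,1]$, giving the probability of an alarm. A score $s$ and a threshold define the detector $\mathbf 1\{s>\text{threshold}\}$. For a normal distribution $P$ and an anomaly class $R$, put
$$\mathrm{FPR}(h)=\mathbb E_P h,\qquad \mathrm{TPR}_R(h)=\mathbb E_R h .$$

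Throughout, $N$ is an independent standard Gaussian vector, $\phi$ is the standard Gaussian density, and $z_a=\Phi^{-1}(1-a)$. For $\Gamma\ge0$ define
$$T_\Gamma(p)=\Phi(\Phi^{-1}(p)-\Gamma),\qquad T_\Gamma(0)=0,\quad T_\Gamma(1)=1 .$$
Its derivative $\exp(\Gamma\Phi^{-1}(p)-\Gamma^2/2)$ is nondecreasing. Hence $T_\Gamma$ is increasing and convex, and
$$\max_p\,[\,p-T_\Gamma(p)\,]=2\Phi(\Gamma/2)-1\le \Gamma/\sqrt{2\pi}. \tag{3.1}$$

**Anomalies.** For $\sigma\in(0,1]$, a class $R$ is *$\sigma$-smooth* if it is the law of $\Theta+\sigma N$ for some random vector $\Theta$. The law of $\Theta$ is unrestricted. A $\sigma$-smooth class is also $\sigma'$-smooth for every $\sigma'<\sigma$.

**Normal data.** We take $P$ to be the law of $S+N$, where $S\sim\nu$ has all exponential moments. Define
$$Z_t(y)=\int e^{\langle s,y\rangle-t|s|^2/2}\,\nu(ds),\qquad m_t=\nabla\log Z_t .$$
For $t>0$, $m_t(y)=\mathbb E[S\mid tS+\sqrt t N=y]$. This is the denoiser that a diffusion model of the normal data estimates.

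> **Assumption A.** There is a continuous function $\ell$ such that $m_t$ is $\ell(t)$-Lipschitz for each $t\in[0,1]$.

Under this assumption, set
$$\Lambda=1+\Big(\int_0^1\ell(t)^2\int_0^t e^{2\int_s^t\ell}\,ds\,dt\Big)^{1/2}. \tag{3.2}$$
Since $\nabla m_t(y)$ is the covariance of the tilted law of $S$, we have three dimension-free examples.

- If $P=\mathcal N(0,I)$, then $\ell=0$ and $\Lambda=1$.
- Suppose $S$ has density $e^{-V}$ with $V(s)-|s|^2/(2\tau^2)$ convex. The Brascamp–Lieb inequality (1976) bounds the covariance of a $\kappa$-strongly log-concave law by $I/\kappa$. So $\ell(t)=1/(t+\tau^{-2})$ is valid, and $\Lambda\le1+\tau$.
- If $|S|\le K$, then $\ell=K^2$ is valid, and $\Lambda\le 1+e^{K^2}/2$.

Because the detectors are arbitrary, it suffices for our assumptions to hold in the latent coordinates of a known invertible map, such as a normalizing flow.

### 3.1 A Steering Framework

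Given a test point $x$, draw a standard Brownian bridge $\beta$ and an independent random seed $U$. Set $Y_t=tx+\beta_t$ for $t\in[0,1]$.

A *steering rule with budget $\Gamma$* is a pair $(b,r)$ with three properties:

- $b_t\in\mathbb R^d$ is progressively measurable in the filtration generated by $U$ and $Y$;
- $r\ge0$ is a function of $U$ and the whole path;
- $\int_0^1|b_t|^2dt+r^2\le\Gamma^2$ on every path.

The *steered detector* $\tilde h$ raises an alarm with probability $T_r(h(x'))$, where $x'=x+\int_0^1b_t\,dt$. If $h$ is $\{0,1\}$-valued, this probability is just $h(x')$.

Our rule is guided by the probability that a *normal* path will end in an alarm. For $0<\mathrm{FPR}(h)<1$ and $t<1$, define
$$p_t(y)=\frac{\mathbb E\,[(hZ_1)(y+\sqrt{1-t}\,N)]}{Z_t(y)},\qquad u_t=\Phi^{-1}(p_t). \tag{3.3}$$

> **Algorithm 1: Steering a detector**
>
> **Input:** a detector $h$, a shift $\Delta\ge0$, and a test point $x$.
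>
> 1. Draw the path $Y_t=tx+\beta_t$.
> 2. Starting from $D_0=0$ and $r_0=\Delta$, solve on $[0,1)$
> $$\dot D_t=m_t(Y_t+D_t)-m_t(Y_t)-r_t\,g_t,\qquad \dot r_t=-\tfrac12 r_t|g_t|^2, \tag{3.4}$$
> with the guidance $g_t=\nabla u_t(Y_t+D_t)$.
> 3. Let $D_1$ and $r_1$ be the limits as $t\to1$. Raise an alarm with probability $T_{r_1}(h(x+D_1))$.

Here $r_t$ is the unspent budget. The rule spends it fastest when the eventual alarm is most sensitive to the current position.

### 3.2 The Price of Merging

Following Ye et al., the relative scoring bias of $h'$ against $h$ on the class $R$ is
$$\xi_R(h,h')=\mathrm{TPR}_R(h')-\mathrm{TPR}_R(h).$$
A negative value is downward bias. We want one detector with little downward bias against *each* of several given detectors. For $P=\mathcal N(0,I)$, define the *price of merging*
$$\pi_k(\alpha)=\sup_{d,\;h_1,\dots,h_k}\ \inf_{\psi}\ \sup_{i,\;R}\ \big[-\xi_R(h_i,\psi)\big].$$
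All detectors here have FPR at most $\alpha$, and $R$ ranges over the $1$-smooth classes.

## 4 Analysis of Steered Detectors

### 4.1 Recall Guarantees

**A certificate for unseen classes.** Our first statement assumes nothing about the normal data or about the quality of the rule.

**Proposition 1.** *For every detector $h$, every steering rule with budget $\Gamma$, every $\sigma\in(0,1]$ and every $\sigma$-smooth class $R$,*
$$\mathrm{TPR}_R(\tilde h)\ge T_{\Gamma/\sigma}(\mathrm{TPR}_R(h)).$$

The proof is in Appendix A. For a learned or misspecified rule that respects its budget, only the FPR remains to be checked. That check needs normal data alone.

**Exact guidance.** Algorithm 1 lowers the FPR of every detector by the same amount on the probit scale.

**Theorem 2.** *Let $P$ satisfy Assumption A, let $0<\mathrm{FPR}(h)<1$, and let $\Delta\ge0$. Algorithm 1 is a steering rule with budget $\Lambda\Delta$, and*
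$$\mathrm{FPR}(\tilde h)=T_\Delta(\mathrm{FPR}(h)).$$
*Consequently, for every $\sigma\in(0,1]$ and every $\sigma$-smooth $R$,*
$$\mathrm{TPR}_R(\tilde h)\ge T_{\Lambda\Delta/\sigma}(\mathrm{TPR}_R(h)).$$

Appendix B contains the proof. The algorithm does not use $\sigma$. For $P=\mathcal N(0,I)$ and $\sigma=1$, the theorem says that every detector can be moved to a lower FPR along an ROC curve at least as good as the equal-variance binormal one, on all classes at once.

As a check, take $P=\mathcal N(0,I)$ and let $h$ be an indicator. Since $|x'-x|\le\Delta$, the FPR identity recovers the Gaussian isoperimetric inequality.

Our main result follows.

**Theorem 3 (Merging).** *Let $P$ satisfy Assumption A, and let $h_1,\dots,h_k$ be any detectors with FPR at most $\alpha<1/2$. Choose $a_i>0$ with $\sum_i a_i\le\alpha$, and put $\Delta_i=z_{a_i}-z_\alpha$. Let $h^\star$ run Algorithm 1 on each $h_i$ with shift $\Delta_i$, and raise an alarm if any run does. Then $\mathrm{FPR}(h^\star)\le\alpha$. For every $\sigma\in(0,1]$ and every $\sigma$-smooth $R$,*
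$$\mathrm{TPR}_R(h^\star)\ \ge\ \max_i\ \Phi\Big(\Phi^{-1}\big(\mathrm{TPR}_R(h_i)\big)-\frac{\Lambda\Delta_i}{\sigma}\Big).$$
*In particular, with $a_i=\alpha/k$ and $\Delta=z_{\alpha/k}-z_\alpha$, every $i$ and every such $R$ satisfy*
$$-\xi_R(h_i,h^\star)\le2\Phi\Big(\frac{\Lambda\Delta}{2\sigma}\Big)-1\le\frac{\Lambda\log k}{\sigma z_\alpha\sqrt{2\pi}} .$$

*Proof.* A detector with FPR zero vanishes almost everywhere and can be discarded. For the others, Theorem 2 gives $\mathrm{FPR}(\tilde h_i)\le T_{\Delta_i}(\alpha)=a_i$. A union bound then gives $\mathrm{FPR}(h^\star)\le\alpha$. The recall bound follows from $h^\star\ge\tilde h_i$.

For the last display, use (3.1) and the Mills ratio bounds $x\le\phi(x)/\Phi(-x)\le1+x$ for $x\ge0$. Integrating these from $z_\alpha$ to $z_{\alpha/k}$ gives
$$\frac{\log k}{1+z_{\alpha/k}}\le\Delta\le\frac{\log k}{z_\alpha}. \tag{4.1}$$
$\square$

The theorem applies to each class $\mathcal N(\theta,\sigma^2I)$ separately. Thus $h^\star$ competes even with an oracle that sees the noise-free signal $\Theta$ before choosing a detector.

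**Finitely many queries.** For Gaussian normal data, the guidance can be estimated by evaluating $h$ at random points.

**Theorem 4.** *Let $P=\mathcal N(0,I_d)$, $\alpha\le1/4$, $\varepsilon\in(0,1/8]$, $\sigma\in(0,1]$ and $\Delta\ge0$. There is a randomized algorithm that, for any detector $h$ with FPR at most $\alpha$, evaluates $h$ at*
$$O\big((1+\Delta)^4\,d^{7/2}\,\sigma^{-6}\,\varepsilon^{-13}\big)$$
*points per test input. Its FPR is at most $T_\Delta(\alpha)+4\varepsilon$. On every $\sigma$-smooth $R$, its recall is at least*
$$T_{\Delta/\sigma}\big((\mathrm{TPR}_R(h)-2\varepsilon)_+\big).$$

Appendix C gives the algorithm and the proof. We have not optimized the exponents. To merge with FPR at most $\alpha$, take $4\varepsilon<\min_i a_i$ and use the shifts $z_{a_i-4\varepsilon}-z_\alpha$.

### 4.2 Optimality

**Theorem 5.** *Let $0<\alpha<1/2$.*

*(a) Let $P=\mathcal N(0,\omega^2I)$ with $\omega\ge1$, and let $h=\mathbf 1\{x_1>\omega z_\alpha\}$. Fix $\sigma\in(0,1]$ and $\Delta,\Gamma\ge0$. Suppose that $\mathrm{FPR}(\psi)\le T_\Delta(\alpha)$, and that $\mathrm{TPR}_R(\psi)\ge T_{\Gamma/\sigma}(\mathrm{TPR}_R(h))$ for all $R=\mathcal N(\theta,\sigma^2I)$. Then $\Gamma\ge\omega\Delta$. If $\Gamma=\omega\Delta$, all these recall inequalities are equalities.*

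*(b) Let $P=\mathcal N(0,I)$ and $h_\pm=\mathbf 1\{\pm x_1>z_\alpha\}$. For every $\psi$ with FPR at most $\alpha$, there are $a_\pm\ge0$ with $a_++a_-\le\alpha$ such that, for all $\mu\ge0$,*
$$\mathrm{TPR}_{\mathcal N(\pm\mu e_1,I)}(\psi)\le\Phi(\mu-z_{a_\pm})+\alpha e^{-\mu^2/2}.$$

*(c) For $k\ge2$, put $z=z_{\alpha/k}$ and $\Delta=z-z_\alpha$. Then*
$$0\le 2\Phi(\Delta/2)-1-\pi_k(\alpha)\le2\alpha(1+z)e^{\Delta^2/8}.$$
*For $k=2$, the right side can be replaced by $\Phi(-(3z+z_\alpha)/2)$.*

*(d) Let $\alpha\to0$ with $k=k(\alpha)\ge2$. If $\log k=O(z_\alpha)$, then $\pi_k(\alpha)/(2\Phi(\Delta/2)-1)\to1$. Moreover, $\pi_k(\alpha)\to0$ if and only if $\log k=o(z_\alpha)$.*

Part (a) shows that Theorem 2 cannot be improved for standard Gaussian normal data. With $\omega=\sqrt{1+\tau^2}$, it also shows that the constant $1+\tau$ is optimal up to a factor $\sqrt2$.

In part (b), $\Phi(\mu-z_{a_\pm})$ is exactly the guarantee that Theorem 3 derives from $h_\pm$. So every method is nearly matched on these classes by some split of the FPR.

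Part (c) gives
$$0.1251\le\pi_2(0.05)\le0.1252 .$$
Merging two arbitrary detectors therefore costs essentially what it costs to replace a one-sided $z$-test by a two-sided one.

**Proposition 6.** *Fix $0<\alpha<1/2$ and $\eta>0$. In each setting below there are two detectors with FPR $\alpha$ such that every permitted $\psi$ with FPR at most $\alpha$ has downward bias at least $1/2-\eta$ against one of them.*

1. *$P=\mathcal N(0,I_2)$ and the anomalies are $1$-smooth, but $\psi$ sees only the two scores at the test point.*
2. *$P=\mathcal N(0,1)$, but the anomalies need not be smooth.*
3. *The anomalies are $1$-smooth, but $P$ may be any mixture of three unit-variance Gaussians, with no bound on $\Lambda$.*

Both results are proved in Appendix D.

## 5 Impact of Merging on Upward and Downward Bias

We now apply Theorem 3 to the three scenarios of Ye et al. Throughout this section $P=\mathcal N(0,I)$ and $\sigma=1$. Unless stated otherwise, $\alpha=0.05$.

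**Scenario 1: Labeled anomalies close to the normal data.** Here the supervised detector needs a substantial share of the FPR. An equal split gives $\Delta\approx0.315$.

Table 2 applies the guarantee to recalls reported by Ye et al. It illustrates the formula under our Gaussian model. We do not claim that their data satisfy this model.

| Class | Deep SVDD | Deep SAD | Coin flip | Guarantee for $h^\star$ |
|---|---|---|---|---|
| NB-10ms (labeled) | 0.03 | 0.99 | 0.510 | 0.977 |
| NB-5ms | 0.02 | 0.93 | 0.475 | 0.877 |
| WB-nlos | 0.99 | 0.38 | 0.685 | 0.977 |
| WB-los | 0.99 | 0.50 | 0.745 | 0.977 |

*Table 2: What Theorem 3 would guarantee for two detectors with these recalls.*

**Scenario 2: Labeled anomalies far from the normal data.** A small share of the FPR now suffices. Give $0.001$ to the supervised detector and $0.049$ to the baseline. The downward bias against the baseline is then at most $0.004$ on every class.

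Suppose the supervised detector is optimal for $\mathcal N(\theta,I)$. The guaranteed recall on that class is $\Phi(|\theta|-z_{0.001})$. This exceeds $0.998$ at $|\theta|=6$, but is only about $0.14$ at $|\theta|=2$.

**Scenario 3: Several labeled classes.** One can train a detector for each labeled class and merge them all with the baseline. Table 3 bounds the resulting loss against the best of the $k$ detectors.

| | $k=2$ | $k=5$ | $k=10$ |
|---|---|---|---|
| $\alpha=0.05$ | 0.126 | 0.267 | 0.359 |
| $\alpha=0.01$ | 0.100 | 0.218 | 0.298 |
| $\alpha=0.001$ | 0.080 | 0.178 | 0.247 |
| Random choice of detector | 0.5 | 0.8 | 0.9 |

*Table 3: Upper bounds on the loss of recall, valid for every $1$-smooth class.*

**Summary.** In this model, the worst-case downward bias after merging is governed by how the FPR is shared. It does not depend on the dimension, the architectures, or how biased the labels are. Labeled classes close to the normal data cost more because they need a larger share.

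## 6 Conclusions and Future Work

For standard Gaussian normal data and Gaussian-noise anomalies, nearly all upward bias can be kept and most downward bias removed. The remaining loss is at most $0.1252$ at FPR $0.05$, it vanishes as the FPR tends to zero, and it is essentially optimal. The same construction applies to noisy normal data with a Lipschitz denoiser.

The guarantee weakens as $\Lambda/\sigma$ grows, and Theorem 5(a) shows that some such dependence is necessary. Our query bound covers only Gaussian normal data and is too large for direct use. A natural next step is to learn the guidance $\nabla u_t$ from normal data. Identity (B.1) below shows that the excess FPR is then a weighted squared error of the guidance, while the recall certificate continues to hold.

## Appendix A: Proof of Proposition 1

The case $\Gamma=0$ is immediate, so put $\kappa=\Gamma/\sigma>0$. Since $T_\kappa$ is convex, Jensen's inequality lets us condition on $U$ and on $\Theta=\theta$.

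**Step 1: the rule is adapted to the anomaly's noise.** Let $B$ be a standard Brownian motion and let $X=\theta+\sigma B_1$. Define
$$s(t)=\frac{\sigma^2t}{1-t+\sigma^2t},\qquad Y_t=t\theta+\frac{1-t+\sigma^2t}{\sigma}\,B_{s(t)} .$$
The function $s$ increases from $0$ to $1$, and $s(t)\le t$ because $\sigma\le1$. For $t>0$,
$$Y_t-tX=\frac{\sigma t}{s(t)}\big(B_{s(t)}-s(t)B_1\big).$$
This centered Gaussian process is independent of $X$. For $t\le t'$, its covariance is
$$\sigma^2tt'\big(1/s(t')-1\big)I=t(1-t')I .$$
It is therefore a standard Brownian bridge, and $(X,Y)$ has the law prescribed in Section 3.1. Since $s(t)\le t$, the process $b$ is progressively measurable in the filtration of $B$.

**Step 2: the log-likelihood ratio can be made exactly Gaussian.** Put $f=b/\sigma$, so that
$$x'=\theta+\sigma\Big(B_1+\int_0^1f_t\,dt\Big).$$
As $\sigma\le1$, we have $\int_0^1|f_t|^2dt+r^2\le\kappa^2$. Choose $r'\ge0$ with $\int_0^1|f_t|^2dt+r^2+r'^2=\kappa^2$. Let $\zeta,\zeta'$ be independent standard Gaussians, independent of $B$, and set
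$$G=\int_0^1\langle f_t,dB_t\rangle+r\zeta+r'\zeta' .$$
Integrate out $\zeta$ and $\zeta'$, and apply Novikov's criterion. For all real $\lambda$,
$$\mathbb E e^{\lambda G}=e^{\lambda^2\kappa^2/2}\;\mathbb E\exp\Big(\lambda\int_0^1\langle f,dB\rangle-\frac{\lambda^2}{2}\int_0^1|f|^2dt\Big)=e^{\lambda^2\kappa^2/2}.$$
Hence $G\sim\mathcal N(0,\kappa^2)$.

**Step 3: a Neyman–Pearson bound.** Let $A=\{\zeta+r\le\Phi^{-1}(h(x'))\}$. Given $B$, this event has probability $T_r(h(x'))$. So $p=\mathbb P(A)$ is the recall of $\tilde h$.

We also have $\mathbb E[e^{-r\zeta-r^2/2}\mathbf 1_A\mid B]=h(x')$. Girsanov's theorem therefore gives
$$\mathbb E\big[e^{-G-\kappa^2/2}\mathbf 1_A\big]=\mathbb E\Big[e^{-\int\langle f,dB\rangle-\frac12\int|f|^2dt}\,h(x')\Big]=\mathbb E\,h(\theta+\sigma N).$$
Among events of probability $p$, the left side is largest for $\{G\le\kappa\Phi^{-1}(p)\}$. There it equals $\Phi(\Phi^{-1}(p)+\kappa)$. Rearranging gives $p\ge T_\kappa(\mathbb E h(\theta+\sigma N))$. $\square$

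## Appendix B: Proof of Theorem 2

We prove a more general statement, which Appendix C also uses. Write $Y'=Y+D$.

**Lemma 7.** *Let $P$ satisfy Assumption A and let $0<\mathrm{FPR}(h)<1$. Run (3.4) with the exact guidance, or with any progressively measurable guidance $g$ whose paths are locally bounded on $[0,1)$. Then $(\dot D,r_1)$ is a steering rule with budget $\Lambda\Delta$. With $w_t=u_t(Y'_t)-r_t$,*
$$\mathrm{FPR}(\tilde h)=T_\Delta(\mathrm{FPR}(h))+\frac12\,\mathbb E_P\int_0^1\phi(w_t)\,r_t\,\big|g_t-\nabla u_t(Y'_t)\big|^2dt. \tag{B.1}$$

With exact guidance the integral vanishes. Theorem 2 then follows from the lemma and Proposition 1.

*Proof.* **Step 1: regularity.** The function $Z_1$ is the density of $P$ relative to $\mathcal N(0,I)$, and $Z_t(y)=\mathbb EZ_1(y+\sqrt{1-t}N)$. The exponential moments of $P$ allow differentiation under the integral. So $Z_t$ and $p_tZ_t$ are smooth solutions of the backward heat equation on $[0,1)\times\mathbb R^d$.

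Since $h$ is neither almost everywhere $0$ nor almost everywhere $1$, we have $0<p_t<1$. Thus $u$ is smooth. Also $p_0(0)=\mathrm{FPR}(h)$.

Let $\mathcal L=\partial_t+\frac12\operatorname{tr}\nabla^2+\langle m_t,\nabla\rangle$. The two heat equations give $\mathcal Lp=0$. Substituting $p=\Phi(u)$ yields
$$\mathcal Lu=\tfrac12u|\nabla u|^2. \tag{B.2}$$

**Step 2: existence and budget.** Fix a continuous path $Y$. With exact guidance, (3.4) is an ordinary differential equation whose right side is continuous in $t$ and locally Lipschitz in $(D,r)$. It has a unique local solution, which is non-anticipating. The same holds for a given locally bounded guidance.

Put $c_t=-r_tg_t$. Then $\frac{d}{dt}r_t^2=-|c_t|^2$, so
$$\int_0^t|c_s|^2ds+r_t^2=\Delta^2. \tag{B.3}$$
Since $|\dot D_t|\le\ell(t)|D_t|+|c_t|$, the Grönwall and Cauchy–Schwarz inequalities give
$$|D_t|\le\int_0^t|c_s|e^{\int_s^t\ell}ds\le\|c\|_{L^2[0,t]}\Big(\int_0^te^{2\int_s^t\ell}ds\Big)^{1/2}.$$
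These bounds rule out blow-up before time $1$. By (3.2), they also give
$$\|\dot D\|_{L^2}\le\|c\|_{L^2}+\|\ell D\|_{L^2}\le\Lambda\|c\|_{L^2}.$$
Hence $D_1$ exists, and so does the monotone limit $r_1$. Since $\Lambda\ge1$, (B.3) gives $\|\dot D\|_{L^2}^2+r_1^2\le\Lambda^2\Delta^2$.

**Step 3: Itô's formula.** When $x\sim P$, the law of $Y$ has density $Z_1(Y_1)$ relative to Wiener measure. Indeed, both laws have the same bridges, and $Z_1$ is the ratio of their endpoint laws. The density process is $Z_t(Y_t)$. By Girsanov's theorem,
$$W_t=Y_t-\int_0^tm_s(Y_s)\,ds$$
is a Brownian motion. Combining this with (3.4),
$$dY'_t=\big(m_t(Y'_t)-r_tg_t\big)dt+dW_t .$$
Below, $u$ and its derivatives are evaluated at $(t,Y'_t)$. By (B.2) and (3.4),
$$dw=\langle\nabla u,dW\rangle+\Big(\tfrac12u|\nabla u|^2-r\langle g,\nabla u\rangle+\tfrac12r|g|^2\Big)dt .$$
Using $\phi'(w)=-w\phi(w)$ and $u-w=r$, we get
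$$d\Phi(w)=\phi(w)\Big(dw-\tfrac12w|\nabla u|^2dt\Big)=\phi(w)\langle\nabla u,dW\rangle+\tfrac12\phi(w)\,r\,|g-\nabla u|^2dt .$$
Localize the stochastic integral and take expectations. Remove the localization by bounded convergence on the left and monotone convergence on the right. For $t<1$, this gives
$$\mathbb E\Phi(w_t)=T_\Delta(\mathrm{FPR}(h))+\frac12\,\mathbb E\int_0^t\phi(w_s)\,r_s\,|g_s-\nabla u_s(Y'_s)|^2ds. \tag{B.4}$$

**Step 4: the endpoint.** By Bayes' rule, $p_t(Y_t)=\mathbb E[h(Y_1)\mid Y_s,\ s\le t]$. Martingale convergence and path continuity give $p_t(Y_t)\to h(Y_1)$ almost surely as $t\to1$. The law of $Y$ is equivalent to Wiener measure, so this convergence holds for Wiener-almost every path.

The path $Y'$ differs from $Y$ by an adapted drift of bounded energy. By Girsanov's theorem, it is a Brownian motion under an equivalent probability measure. Hence $p_t(Y'_t)\to h(Y'_1)$ almost surely as well.

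The map $(r,p)\mapsto T_r(p)$ is continuous on $[0,\Delta]\times[0,1]$. Therefore
$$\Phi(w_t)=T_{r_t}(p_t(Y'_t))\longrightarrow T_{r_1}(h(x+D_1)).$$
Letting $t\to1$ in (B.4) proves (B.1). $\square$

## Appendix C: Proof of Theorem 4

Here $m_t=0$ and $\Lambda=1$. The letter $C$ denotes absolute constants.

**Step 1: smoothing.** Put
$$\delta=\frac{\varepsilon\sigma^2}{\sqrt d},\qquad h_\varepsilon=\varepsilon+(1-2\varepsilon)h,\qquad \bar h(y)=\mathbb Eh_\varepsilon(y+\sqrt\delta N).$$
The Kullback–Leibler divergence of $\mathcal N(0,(\sigma^2+\delta)I)$ from $\mathcal N(0,\sigma^2I)$ is at most $d\delta^2/(4\sigma^4)$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$. Since $|h_\varepsilon-h|\le\varepsilon$,
$$|\mathbb E_R\bar h-\mathbb E_Rh|\le2\varepsilon \tag{C.1}$$
for every $\sigma$-smooth $R$, including $R=P$.

**Step 2: derivative bounds.** Define $p_t$ and $u_t$ from $\bar h$. With $s=1-t+\delta\ge\delta$, we have $p_t(y)=\mathbb Eh_\varepsilon(y+\sqrt sN)\in[\varepsilon,1-\varepsilon]$.

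Differentiating the Gaussian kernel expresses $\nabla p$, $\nabla^2p$, $\partial_sp$ and $\partial_s\nabla p$ as expectations of $h_\varepsilon(y+\sqrt sN)$ times, respectively,
$$\frac N{\sqrt s},\qquad\frac{NN^\top-I}{s},\qquad\frac{|N|^2-d}{2s},\qquad\frac{N(|N|^2-d-2)}{2s^{3/2}} .$$
Apply Cauchy–Schwarz in each unit direction, and use $\mathbb E[N_1^2(|N|^2-d-2)^2]=2(d+2)$. This gives
$$|\nabla p|\le\delta^{-1/2},\quad\|\nabla^2p\|_{\rm op}\le2\delta^{-1},\quad|\partial_tp|\le\sqrt d\,\delta^{-1},\quad|\partial_t\nabla p|\le2\sqrt d\,\delta^{-3/2}.$$

Let $J=1/(\phi\circ\Phi^{-1})$. The function $\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Hence $J\le2/\varepsilon$ and $|J'|\le2/\varepsilon^2$ on $[\varepsilon,1-\varepsilon]$. Since $\nabla u=J(p)\nabla p$,
$$|\nabla u_t(y)-\nabla u_{t'}(y')|\le\frac C{\varepsilon^2}\Big(\frac{|y-y'|}{\delta}+\frac{\sqrt d\,|t-t'|}{\delta^{3/2}}\Big). \tag{C.2}$$

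**Step 3: the algorithm.** Let $t_j=j/n$. At time $t_j$, put $y=Y'_{t_j}$ and $s=1-t_j+\delta$. Draw $M$ fresh Gaussian vectors $N_i$ and compute
$$\hat p=\frac1M\sum_ih_\varepsilon(y+\sqrt sN_i),\qquad\hat G=\frac1{M\sqrt s}\sum_ih_\varepsilon(y+\sqrt sN_i)N_i,\qquad \hat g_j=J(\hat p)\hat G .$$
Use the constant guidance $\hat g_j$ on $[t_j,t_{j+1})$. Then (3.4) has the exact solution
$$r_{t_{j+1}}=r_{t_j}e^{-|\hat g_j|^2/(2n)},\qquad D_{t_{j+1}}=D_{t_j}-\frac{2(r_{t_j}-r_{t_{j+1}})}{|\hat g_j|^2}\,\hat g_j ,$$
with no change if $\hat g_j=0$. The bridge is needed only at the grid points.

At the end, use $M$ further Gaussian vectors to form
$$\hat h(x')=\frac1M\sum_ih_\varepsilon(x'+\sqrt\delta N_i).$$
Raise an alarm with probability $T_{r_1}(\hat h(x'))$.

**Step 4: recall.** Condition on the last $M$ vectors and apply Proposition 1 to $\hat h$. The budget is $\Delta$, by Lemma 7. Since $\mathbb E\hat h=\bar h$, Jensen's inequality shows that the recall is at least $T_{\Delta/\sigma}(\mathrm{TPR}_R(\bar h))$. Now apply (C.1).

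**Step 5: false positives.** At time $t_j$,
$$\hat g_j-\nabla u=J(\hat p)(\hat G-\nabla p)+(J(\hat p)-J(p))\nabla p .$$
We have $\mathbb E|\hat G-\nabla p|^2\le d/(\delta M)$ and $\mathbb E(\hat p-p)^2\le1/M$. So the mean squared error of $\hat g_j$ is at most $16d/(\varepsilon^4\delta M)$.

Under $P$, the path $Y$ is a Brownian motion. By (B.3), for $t\in[t_j,t_{j+1})$,
$$\mathbb E|Y'_t-Y'_{t_j}|^2\le2(d+\Delta^2)/n .$$
Combining this with (C.2), for $n\ge1/\delta$ we obtain
$$\mathbb E\int_0^1|g_t-\nabla u_t(Y'_t)|^2dt\le\frac C{\varepsilon^4}\Big(\frac d{\delta M}+\frac{d+\Delta^2}{\delta^2n}\Big).$$

For a sufficiently large absolute constant $C_0\ge1$, choose
$$M=\Big\lceil\frac{C_0(1+\Delta)d}{\varepsilon^5\delta}\Big\rceil,\qquad n=\Big\lceil\frac{C_0(1+\Delta)^3d}{\varepsilon^5\delta^2}\Big\rceil .$$
Apply (B.1) to $\bar h$. There are three errors.

- Since $r_t\le\Delta$, the integral term in (B.1) is at most $\varepsilon$.
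- On $[0,1/2]$ we have $T'_\Delta\le1$. Together with (C.1) and $\alpha+2\varepsilon\le1/2$, this gives $T_\Delta(\mathrm{FPR}(\bar h))\le T_\Delta(\alpha)+2\varepsilon$.
- On $[\varepsilon,1-\varepsilon]$ we have $T'_r\le\phi(0)J\le1/\varepsilon$. So replacing $\bar h(x')$ by $\hat h(x')$ changes the FPR by at most $1/(\varepsilon\sqrt M)\le\varepsilon$.

The FPR is therefore at most $T_\Delta(\alpha)+4\varepsilon$. The number of queries is $(n+1)M$, which is of the stated order. $\square$

## Appendix D: Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5(a).** The hypothesis says that $\psi$ has at least the recall of the half-space $H=\{x_1>\omega z_\alpha+\Gamma\}$ on every $\mathcal N(\theta,\sigma^2I)$. Since $\omega\ge\sigma$, averaging over $\theta$ gives the same comparison on every $\mathcal N(\theta,\omega^2I)$.

Taking $\theta=0$ gives $\Phi(-z_\alpha-\Gamma/\omega)\le\Phi(-z_\alpha-\Delta)$, so $\Gamma\ge\omega\Delta$. If $\Gamma=\omega\Delta$, then $\mathbf 1_H$ is the almost everywhere unique most powerful test of level $T_\Delta(\alpha)$ against $\mathcal N(e_1,\omega^2I)$. Hence $\psi=\mathbf 1_H$ almost everywhere.

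**Proof of (b).** Let $a_\pm=\mathbb E_P[\psi\mathbf 1\{\pm x_1>0\}]$. By the Neyman–Pearson lemma, $\psi\mathbf 1\{\pm x_1>0\}$ has recall at most $\Phi(\mu-z_{a_\pm})$ on $\mathcal N(\pm\mu e_1,I)$. On the opposite half-space the likelihood ratio is at most $e^{-\mu^2/2}$. That part of $\psi$ contributes at most $\alpha e^{-\mu^2/2}$.

**Proof of (c).** The first inequality is Theorem 3. For the second, put $\mu=(z_\alpha+z)/2$. In dimension $k$, take
$$h_i=\mathbf 1\{x_i>z_\alpha\},\qquad R_i=\mathcal N(\mu e_i,I).$$
Then $\mathrm{TPR}_{R_i}(h_i)=\Phi(\Delta/2)$.

Write $dR_i/dP=\lambda y_i$, where $y_i=e^{\mu(x_i-z)}$ and $\lambda=e^{z^2/2-\Delta^2/8}$. For every $\psi$ with FPR at most $\alpha$,
$$\sum_i\mathrm{TPR}_{R_i}(\psi)\le\lambda\alpha+\lambda\,\mathbb E_P\Big(\sum_iy_i-1\Big)_+ .$$
On the other hand, since $P(x_i>z)=\alpha/k$,
$$k\,\Phi(-\Delta/2)=\sum_iR_i(x_i>z)=\lambda\alpha+\lambda\sum_i\mathbb E_P(y_i-1)_+ .$$

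Let $v_i=\min(y_i,1)$. Then
$$\Big(\sum_iy_i-1\Big)_+-\sum_i(y_i-1)_+=\Big(\sum_iv_i-1\Big)_+\le\sum_{i<j}v_iv_j .$$
For the last step, note that $\sum_{i<j}v_iv_j-\sum_iv_i+1$ is multilinear and nonnegative at the vertices of $[0,1]^k$.

Under $P$, the $v_i$ are independent with mean at most $1/\lambda$. So some $i$ satisfies
$$\mathrm{TPR}_{R_i}(\psi)\le\Phi(-\Delta/2)+\frac k{2\lambda}.$$
The Mills ratio bound gives $\phi(z)\le(1+z)\alpha/k$. Therefore
$$\frac k{2\lambda}=\frac{k\sqrt{2\pi}}2\,\phi(z)\,e^{\Delta^2/8}\le2\alpha(1+z)e^{\Delta^2/8}.$$

For $k=2$, use instead the detectors $h_\pm$ and the classes $\mathcal N(\pm\mu e_1,I)$. The equal mixture of these classes has a likelihood ratio increasing in $|x_1|$. Their average recall is therefore at most that of $\{|x_1|>z\}$, which is $\Phi(-\Delta/2)+\Phi(-\mu-z)$. Finally, $\mu+z=(3z+z_\alpha)/2$.

**Proof of (d).** Suppose $\log k=O(z_\alpha)$. By (4.1), $\Delta$ is bounded and $\Delta\sim(\log k)/z_\alpha$. The error in (c) is then $O(\alpha z_\alpha)=o(\Delta)$. This proves the first claim. It also shows that $\pi_k(\alpha)\to0$ when $\log k=o(z_\alpha)$.

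Conversely, suppose $\log k\ge cz_\alpha$ along a subsequence, for some $c>0$. The price is nondecreasing in $k$. Applying the first claim to $\lfloor e^{cz_\alpha}\rfloor$ detectors gives $\liminf\pi_k(\alpha)\ge2\Phi(c/2)-1>0$ along that subsequence. $\square$

**Proof of Proposition 6.** We use one observation. If $P\ge\alpha R_++\alpha R_-$ as measures, then every $\psi$ with FPR at most $\alpha$ satisfies
$$\mathrm{TPR}_{R_+}(\psi)+\mathrm{TPR}_{R_-}(\psi)\le1 .$$

*Setting 2.* Take $h_\pm=\mathbf 1\{\pm x>z_\alpha\}$ and $R_\pm=P(\cdot\mid\pm x>z_\alpha)$. The observation applies, while $\mathrm{TPR}_{R_\pm}(h_\pm)=1$.

*Setting 1.* Take the scores $s_\pm(x)=\mathbf 1\{\pm x_1>z_\alpha\}+\Phi(x_2)$, with threshold $1$. Under $\mathcal N(\pm\mu e_1,I)$, the pair of scores is within total variation $\Phi(z_\alpha-\mu)$ of its law under $P(\cdot\mid\pm x_1>z_\alpha)$. The two recalls of any rule based on the scores therefore sum to at most $1+2\Phi(z_\alpha-\mu)$. Each original detector has recall $\Phi(\mu-z_\alpha)$ on its own class. Let $\mu\to\infty$.

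*Setting 3.* Take $R_\pm=\mathcal N(\pm\mu,1)$ and
$$P=(1-2\alpha)\,\mathcal N(0,1)+\alpha R_++\alpha R_- .$$
Let $h_\pm=\mathbf 1\{\pm x>t\}$, with $t$ chosen so that the FPR is $\alpha$. For fixed $K$, we have $P(x>\mu-K)\to\alpha\Phi(K)<\alpha$ as $\mu\to\infty$. Thus $t<\mu-K$ for large $\mu$, and $\mathrm{TPR}_{R_\pm}(h_\pm)\ge\Phi(K)$. The observation applies, and taking $K$ large completes the proof. $\square$
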